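# Treewidth and controllability of dynamical systems on graphs with slightly uncertain weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllability of a linear system on an undirected graph of bounded degree is studied when its edge weights and diagonal entries are known only up to a fixed tolerance. For every symmetric nominal matrix with entries bounded by one, we show that the number of inputs needed to control all matrices within the tolerance is at least a constant times the treewidth of the graph. The constant depends only on the tolerance and the degree bound. Hence, on grids of fixed dimension and on bounded-degree expanders, an arbitrarily small fixed tolerance already requires a number of leaders of the order of the zero forcing number. Conversely, for a small absolute tolerance, every graph of treewidth $k$ is a minor of a network of maximum degree at most three for which $2k+2$ leaders suffice. For small tolerances, treewidth is therefore the largest minor-monotone lower bound, up to a constant factor.

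## I. Introduction

A basic question about a network of dynamical systems is how many of its vertices must be actuated in order to steer all of them. For linear networks
$$\dot x=Xx+Uu,$$
where $X$ carries the structure of a graph $G$ and $U$ selects the actuated vertices (the leaders), the answer depends on what is known about $X$. Two extreme cases are well understood.

If the weights are known exactly, the topology hardly matters. Every connected graph carries a symmetric matrix with simple spectrum and nowhere-zero eigenvectors [15], so one leader suffices for almost all weights. If nothing is known except the graph, then Monshizadeh, Zhang and Camlibel [16] showed that a leader set guarantees controllability if and only if it is a zero forcing set; see also [8], [13], [21]. The number of leaders needed is then the zero forcing number $Z(G)$, which is of order $\sqrt n$ for a square grid with $n$ vertices and of order $n$ for a bounded-degree expander.

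Physical weights are known approximately, and so fall between these extremes. The necessity proof in [16] assigns arbitrary values to the entries of $X$, and the same paper asks which smaller families of matrices still make zero forcing necessary. Its sufficiently rich subclasses, and the sign-constrained families studied later [17], [23], still allow weights of arbitrary magnitude. It is thus unclear whether large leader sets are a real requirement or a by-product of unbounded uncertainty.

Quantitative studies of controllability do not settle this. The control energy bounds of [18] apply equally to a path, although one leader controls a path for all nonzero weights. The smallest structured perturbation that destroys the dual property of observability is studied in [5], algorithmically and for particular topologies. To our knowledge, no lower bound on the number of leaders in terms of treewidth has been available for a fixed small tolerance.

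In this paper we prove such a bound. Let $G$ be undirected with degrees at most $\Delta$, and let the nominal matrix be symmetric with entries bounded by one. If $m$ inputs keep the system controllable whenever the edge weights and diagonal entries move by at most $\varepsilon$, then
$$\operatorname{tw}(G)\le K(\Delta,\varepsilon)\,m,$$
where $\operatorname{tw}$ denotes treewidth. The constant is very large, but it is independent of the size of the network, the nominal weights and the input matrix. The closest earlier statement is the inequality $\operatorname{tw}(G)\le Z(G)$ of [3], which together with [16] covers unbounded uncertainty.

One consequence is that the orders $\sqrt n$ and $n$ above persist for every fixed $\varepsilon>0$, however the nominal weights are designed. We also show that, for small $\varepsilon$, treewidth cannot be replaced by any essentially larger minor-monotone parameter, nor by $Z(G)$.

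Section II states the problem, and Section III recalls the graph notions involved. Section IV proves the lower bound and its optimality, and treats grids, expanders and consensus networks. Section V concludes.

## II. Problem formulation and motivation

Let $G$ be a simple undirected graph with vertex set $V=\{1,\dots,n\}$. Let $\mathcal S(G)$ be the space of real symmetric matrices $X$ such that $X_{ij}=0$ whenever $i\neq j$ are not adjacent. The symmetric qualitative class $\mathcal Q_s(G)$ consists of those $X\in\mathcal S(G)$ that are nonzero on every edge.

Write $|X|_\infty=\max_{i,j}|X_{ij}|$. For a nominal matrix $X\in\mathcal S(G)$ and a tolerance $\varepsilon>0$, define the *box*
$$\mathcal B(X,\varepsilon)=\{X'\in\mathcal S(G):|X'-X|_\infty\le\varepsilon\}.$$
It is a subclass of $\mathcal Q_s(G)$ when all edge weights exceed $\varepsilon$ in modulus. Scaling does not affect controllability, so we normalize $|X|_\infty\le1$.

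A matrix $U\in\mathbb R^{n\times m}$, $m\geq1$, *controls* a set of matrices if $(X',U)$ is controllable for every $X'$ in the set. By the Popov–Belevitch–Hautus test, a symmetric $X'$ fails this exactly when it has a real eigenvector $z$ with $U^\top z=0$. The corresponding eigenvalue is called *uncontrollable*. A leader set $V_L\subseteq V$ is identified with the matrix whose columns are the unit vectors $e_v$, $v\in V_L$. The quantity of interest is
$$\ell_{\min}(X,\varepsilon)=\min\{|V_L|:V_L\text{ controls }\mathcal B(X,\varepsilon)\}.$$

For a fixed connected graph and almost every $X$, we have $\ell_{\min}(X,\varepsilon)=1$ once $\varepsilon$ is small enough. However, the precision of the components does not improve as a network grows. We therefore fix $\varepsilon$ and seek bounds that are uniform in $n$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The submatrix of $M$ with rows $I$ and columns $J$ is $M_{IJ}$, and $M_I$ consists of the rows $I$. Constants implied by $O(\cdot)$ are absolute.

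## III. Zero forcing sets and treewidth

Color some vertices black and the others white, and let a black vertex with exactly one white neighbor turn that neighbor black. The initial set is a *zero forcing set* if all vertices eventually become black. The least size of such a set is $Z(G)$.

A *tree decomposition* of $G$ assigns a subset of $V$, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* $\operatorname{tw}(G)$ is the least possible size of a largest bag, minus one. Requiring the tree to be a path gives the *pathwidth* $\operatorname{pw}(G)$.

A *minor* of $G$ is obtained from a subgraph by contracting edges. A parameter is *minor-monotone* if it does not increase under taking minors. A *balanced separator* of a graph with $N$ vertices is a vertex set whose removal leaves two parts, each of size at most $2N/3$, with no edge between them.

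We use the following known facts.

- **(F1)** A leader set controls $\mathcal Q_s(G)$ if and only if it is a zero forcing set [16].
- **(F2)** $\operatorname{tw}(G)\le\operatorname{pw}(G)\le Z(G)$ [3].
- **(F3)** If every induced subgraph of $G$ has a balanced separator of size at most $a$, then $\operatorname{tw}(G)\le15a$. Conversely, $G$ has a balanced separator of size at most $\operatorname{tw}(G)+1$. See [10].
- **(F4)** A graph of pathwidth at least $k-1$ contains every tree with $k$ vertices as a minor [6].

## IV. Treewidth and controllability

The plan is as follows. Small perturbations create many well-localized approximate eigenvectors with nearly the same eigenvalue. Eliminating all vertices except one for each of these vectors leaves a matrix that is, in an averaged sense, small compared with the tolerance. For such a matrix, controllability implies a quantitative form of zero forcing, which makes certain minors of the resolvent exponentially small. Many disjoint paths would keep these minors large, so the graph has small separators.

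We begin with a standard estimate of Remez type.

**Lemma IV.1.** *Let $p\neq0$ be a real polynomial in $k$ variables, of degree at most two in each. Let $\xi$ be uniformly distributed on a cube with side $\delta$, and let $\|p\|$ be the maximum of $|p|$ on that cube.*

1. *For all $\eta>0$, $\ \mathbb P(|p(\xi)|\le\eta\|p\|)\le7^k\eta^{1/4}$.*
2. *If a monomial of total degree $\deg p$ has coefficient $\pm1$, then $\|p\|\ge(\delta/4)^{\deg p}$.*

**Proof.** For $l(x)=x-\zeta$ on $[0,1]$, with $\zeta\in\mathbb C$, the cases $|\zeta|\le2$ and $|\zeta|>2$ both give $\mathbb E|l|^{-1/2}\le7\|l\|^{-1/2}$. Factoring and the Cauchy–Schwarz inequality give $\mathbb E|p|^{-1/4}\le7\|p\|^{-1/4}$ when $k=1$.

In general, integrate out one variable at a time, replacing it by the corresponding coordinate of a maximizer of $|p|$. This gives $\mathbb E|p|^{-1/4}\le7^k\|p\|^{-1/4}$, and Markov's inequality proves 1.

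For 2, take finite differences with step $\delta/2$, in each variable as often as it occurs in the monomial. All other monomials vanish. The result is at least $(\delta/2)^{\deg p}$ and at most $2^{\deg p}\|p\|$ in modulus. ∎

The next lemma turns estimates in norm into estimates at every vertex. The device of maximizing over signs comes from Bang's solution of the plank problem [2]. Plank theorems were recently applied to componentwise distances to singularity in [24].

**Lemma IV.2.** *Let $0<\alpha\le1$, and let $f_t,g_t$ be finitely many linear functionals on a nonzero finite-dimensional Euclidean space. Suppose that $\sum_t(f_t(x)^2+g_t(x)^2)\le\|x\|^2$ for all $x$, and $\|f_t\|^2\ge\alpha$ for all $t$. Then some $x\ne0$ satisfies $|g_t(x)|\le(4/\alpha)|f_t(x)|$ for all $t$.*

**Proof.** Let $x$ maximize $F=\sum_t(|f_t|+|g_t|)^2$ on the unit sphere, with maximum $\mu\le2$. Change the signs of the functionals so that $f_t(x),g_t(x)\ge0$, and put $F_0=\sum_t(f_t+g_t)^2\le F$.

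The quadratic form $\mu\|\cdot\|^2-F_0$ is positive semidefinite and vanishes at $x$. It therefore takes equal values at $x+h$ and $h$, so $(F-F_0)(x+h)\le2\|h\|^2$. Since $F-F_0=2\sum_t(|f_tg_t|-f_tg_t)$, we obtain
$$-2f_t(x+h)\,g_t(x+h)\le\|h\|^2\quad\text{for all }t\text{ and }h.$$

Fix $t$ and $a>f_t(x)$. Choose $h$ with $f_t(h)=-2a$ and $\|h\|\le2a/\sqrt\alpha$. Then $f_t(x+h)<-a$, and hence $g_t(x+h)\le2a/\alpha$. Thus $g_t(x)\le2a/\alpha+\|h\|\le4a/\alpha$. Let $a$ decrease to $f_t(x)$. ∎

We can now prove the quantitative form of zero forcing. In what follows, all events are semialgebraic and hence measurable.

**Lemma IV.3.** *There are absolute constants $\Lambda\ge1$ and $C_1$ with the following property. Let $M$ be a real symmetric matrix indexed by a set $T$ of size $\tau\ge2m$, and let $W\in\mathbb R^{\tau\times m}$. Assume that*

1. *$\det(I+\Lambda^2M^2)\le e^\tau$;*
2. *for every diagonal $D$ with $|D|_\infty\le4$, the equations $(M+D)z=0$ and $W^\top z=0$ imply $z=0$.*

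*Let $D$ be diagonal with independent entries $d_t$ uniform on $[1,2)$. Then, with probability at least $3/4$, the inverse $R=(M+D)^{-1}$ exists and there are disjoint $A,B\subseteq T$, each of size at least $\tau/4$, such that every $q\times q$ minor of $R_{BA}$ has modulus at most*
$$\exp(C_1\tau-q\tau/m).\tag{1}$$

**Proof.** By compactness, assumption 2 survives small changes of $W$. We may thus assume that all $m\times m$ minors of $W$ are nonzero.

*Step 1: typical diagonals.* Put $Y=RW$ and $\Gamma_J=Y_J^\top Y_J$. For $|J|\ge m$ let
$$p_J(D)=\det(M+D)^2\det\Gamma_J .$$
For $|I|=m$, the number $\det(M+D)\det Y_I$ is, up to sign, the determinant of $[\,M+D\ \ W\,]$ with the columns $I$ deleted. This is a polynomial of degree at most one in each $d_t$, in which $\prod_{t\notin I}d_t$ has coefficient $\pm\det W_I$. By the Cauchy–Binet formula, $p_J$ is a nonzero polynomial of degree at most two in each variable.

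Lemma IV.1 and a union bound give an absolute $C_2$ such that, with probability at least $0.99$,
$$|\det(M+D)|\ge e^{-C_2\tau},\qquad p_J(D)\ge e^{-C_2\tau}\|p_J\|\quad\text{for all }|J|\geq m.\tag{2}$$
Call such $D$ *typical*. For typical $D$, put $\Omega=6R(I+\Lambda^2M^2)R$. If $z=Rr$, then $\|r\|\le\|Mz\|+2\|z\|$, and so
$$r^\top\Omega r=6(\|z\|^2+\Lambda^2\|Mz\|^2)\ge\|r\|^2+\|z\|^2 .$$
With $C_3=2C_2+3$, we therefore have
$$I+R^2\preceq\Omega,\qquad\det\Omega\le e^{C_3\tau}.\tag{3}$$
Neither $C_2$ nor $C_3$ depends on $\Lambda$. We set $\Lambda=9\exp(20(2C_2+C_3+4))$.

*Step 2: a forcing order.* Fix one typical $D_0$, and take $R,Y,\Omega$ at $D_0$. Give the space
$$\mathcal V_J=\{r:\ r\text{ is supported on }J,\ Y^\top r=0\}$$
the norm $(r^\top\Omega r)^{1/2}$. We claim that every nonempty $J\subseteq T$ contains a $t$ for which the functional $r\mapsto r_t$ has norm at most $3\Lambda^{-1/2}$ on $\mathcal V_J$.

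This is trivial if $\mathcal V_J=0$. Otherwise write $z=Rr$, and put $f_t(r)=z_t$ and $g_t(r)=\Lambda(Mz)_t$ for $t\in J$. Suppose that $\|f_t\|^2\ge1/\Lambda$ for all $t\in J$. Lemma IV.2 gives a nonzero $r\in\mathcal V_J$ with $|(Mz)_t|\le4|z_t|$ on $J$. The same inequality holds outside $J$, where $(Mz)_t=-d_tz_t$. Since $W^\top z=Y^\top r=0$, this contradicts assumption 2. Hence some $\|f_t\|<\Lambda^{-1/2}$, and the claim follows from $r_t=g_t/\Lambda+d_tf_t$.

Starting from $J=T$, remove such elements one at a time. This orders $T$. Let $B$ consist of the last $\lfloor\tau/2\rfloor$ elements.

For $A_0\subseteq T\setminus B$, consider the Gram determinant of the functionals $r_a$, $a\in A_0$, on $\mathcal V_{A_0\cup B}$. It is the product of their squared norms, each restricted to the common kernel of its predecessors. That kernel lies in the space $\mathcal V_J$ at which $a$ was removed. The determinant is therefore at most $(9/\Lambda)^{|A_0|}$.

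As $\Omega\succeq I$, eigenvalue interlacing shows that passing to the standard norm multiplies this determinant by at most $\det\Omega$. In the standard norm it equals
$$\det(I-Y_{A_0}\Gamma_{A_0\cup B}^{-1}Y_{A_0}^\top)=\frac{p_B(D_0)}{p_{A_0\cup B}(D_0)}.$$
By (2), replacing $D_0$ by another typical $D$ multiplies this ratio by at most $e^{2C_2\tau}$. The choice of $\Lambda$ thus gives, for every typical $D$,
$$\frac{\det\Gamma_{A_0\cup B}}{\det\Gamma_B}\ge e^{4\tau}\quad\text{whenever }|A_0|\ge\tau/20.\tag{4}$$

*Step 3: decay.* Call $a\in T\setminus B$ *remote for $D$* if there is a vector $y$ with
$$(M+D)y\in\operatorname{im}W,\qquad y_a=1,\qquad\|y_B\|\le e^{-\tau/m}.$$
Let $D$ be typical, and let $A_0$ be the set of non-remote elements of $T\setminus B$. Each $a\in A_0$ satisfies $Y_a\Gamma_B^{-1}Y_a^\top\le e^{2\tau/m}$. The arithmetic–geometric mean inequality gives
$$\frac{\det\Gamma_{A_0\cup B}}{\det\Gamma_B}\le\Big(1+\frac\tau me^{2\tau/m}\Big)^m\le e^{3\tau}.$$
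By (4), $|A_0|<\tau/20$. For random $D$, the expected number of non-remote elements is hence at most $0.06\,\tau$.

*Step 4: low rank.* Obtain $D^a$ from $D$ by changing $d_a$ by $\pm\frac12$ within $[1,2)$. Then $D^a$ has the same distribution as $D$. Let $A$ be the set of $a\in T\setminus B$ that are remote for $D^a$. By Markov's inequality, with probability at least $1-0.24-0.01=3/4$, we have $|A|\ge\tau/4$ and $D$ is typical.

For $a\in A$, the corresponding vector $y$ satisfies $(M+D)y=Wc\pm\frac12e_a$ for some $c$. Thus $Re_a=\pm2(y-Yc)$. Every column of $R_{BA}$ is therefore within $2e^{-\tau/m}$ of $\operatorname{im}Y_B$, a space of dimension $m$.

Let $\sigma_1\ge\dots\ge\sigma_q$ be the singular values of a $q\times q$ submatrix of $R_{BA}$. By (3), every product $\sigma_1\cdots\sigma_j$ is at most $e^{C_3\tau}$. This proves (1) for $q<2m$, with $C_1=C_3+3$. For $q\ge2m$ we have $\sum_{j>m}\sigma_j^2\le4qe^{-2\tau/m}$, so
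$$\prod_{j>m}\sigma_j\le(8e^{-2\tau/m})^{(q-m)/2}\le e^{3\tau-q\tau/m}.$$
Again (1) follows. ∎

To arrange assumption 1, we first trap an approximate eigenvector near any given vertex. The idea resembles the von Neumann–Wigner construction of bound states [22], but here it must work on an arbitrary graph. Let $N_r(v)$ be the set of vertices at distance at most $r$ from $v$.

**Lemma IV.4.** *Let $G$ have degrees at most $\Delta$, where $\Delta\ge3$, and let $X\in\mathcal S(G)$ with $|X|_\infty\le1$. For $0<\gamma,\theta<1$ put*
$$\rho=\Big\lceil\frac{2\Delta}{\gamma}\log\frac{4\Delta^2}{\gamma^3\theta^2}\Big\rceil .$$
*For every vertex $v$ there are a matrix $E\in\mathcal S(G)$ supported on $N_\rho(v)\times N_\rho(v)$, a number $\lambda$, and a real vector $\phi$ supported on $N_\rho(v)$, such that*

1. *$|E|_\infty\le\gamma$ and $X_{vv}-\gamma\le\lambda\le X_{vv}+2\Delta/\gamma$;*
2. *$\max_j|\phi_j|=1$, and the part of $\phi$ outside $N_{\rho-1}(v)$ has norm at most $\theta$;*
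3. *$(X+E-\lambda I)\phi$ vanishes on $N_{\rho-1}(v)$ and has norm at most $\Delta\theta$.*

**Proof.** Write $N=N_\rho(v)$, and let $J$ be the interval in 1. Let $\Pi$ be the coordinate projection onto $N\setminus N_{\rho-1}(v)$. For $E$ and $\lambda$ as in 1, consider the complex symmetric matrix
$$F(E,\lambda)=(X+E)_{NN}-\lambda I-\mathrm i\Pi .$$
Suppose that $Fg=0$ for some $g\ne0$. Then $\|\Pi g\|^2=-\operatorname{Im}g^*Fg=0$, and a multiple of the real or imaginary part of $g$ serves as $\phi$. We may thus assume that $F(E,\lambda)$ is always invertible.

Put $g=F^{-1}e_v=x+\mathrm iy$ with $x,y$ real. Taking imaginary parts in $g^*Fg=\bar g_v$ and in $Fg=e_v$ gives
$$y_v=\|\Pi x\|^2+\|\Pi y\|^2,\qquad((X+E)_{NN}-\lambda I)y=\Pi x .$$
Extend $y$ by zero. Outside $N$, the vector $(X+E-\lambda I)y$ has norm at most $\Delta\|\Pi y\|$. Hence $\phi=y/\max_j|y_j|$ satisfies 2 and 3 as soon as $y_v\ge\theta^{-2}$.

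We first choose $\lambda$. The rational function $\zeta\mapsto(F(0,\zeta)^{-1})_{vv}$ maps the upper half-plane into itself. At infinity it has the expansion
$$-\zeta^{-1}-X_{vv}\zeta^{-2}-(X^2)_{vv}\zeta^{-3}-\cdots .$$
By the Hamburger–Nevanlinna theorem [1, Thm. 3.2.1], it equals $\int(t-\zeta)^{-1}d\mu(t)$ for a probability measure $\mu$ with first two moments $X_{vv}$ and $(X^2)_{vv}$. The variance is at most $\Delta$, so the Cantelli and Chebyshev inequalities give
$$\mu(J)\ge\frac{\gamma^2}{\Delta+\gamma^2}-\frac{\gamma^2}{4\Delta}\ge\frac{\gamma^2}{4\Delta}.$$
On $J$, which has length at most $3\Delta/\gamma$, the measure $\mu$ has density $y_v/\pi$. We can therefore fix $\lambda\in J$ with $y_v\ge\gamma^3/(4\Delta^2)$ at $E=0$.

We now choose $E$. Put $w_{jk}=x_jy_k+x_ky_j$. The derivative of $y_v$ in a direction $\dot E$ is $-\sum_{j,k}\dot E_{jk}w_{jk}$. For $0\le r<\rho$, sum $\bar g_j(Fg)_j$ over $j\in N_r(v)$ and take imaginary parts. This gives
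$$\sum_{j\in N_r(v),\,k\notin N_r(v)}(X+E)_{jk}(x_jy_k-x_ky_j)=-y_v.\tag{5}$$
The identity $(x_jy_k-x_ky_j)^2=w_{jk}^2-w_{jj}w_{kk}$ implies
$$|x_jy_k-x_ky_j|\le|w_{jk}|+\tfrac12|w_{jj}|+\tfrac12|w_{kk}| .$$
Each edge occurs in (5) for at most one $r$, and $|X+E|_\infty\le2$. Summing over $r$ yields $\rho y_v\le\Delta\sum|w_{jk}|$, where the sum runs over ordered pairs of equal or adjacent vertices of $N$. Hence, in the direction $\dot E_{jk}=-\operatorname{sign}w_{jk}$ on these pairs, $y_v$ has derivative at least $\rho y_v/\Delta$.

It follows that the maximum of $y_v\exp(-\rho|E|_\infty/(2\Delta))$ over $|E|_\infty\le\gamma$ can only be attained with $|E|_\infty=\gamma$. At a maximizer,
$$y_v\ge\frac{\gamma^3}{4\Delta^2}\,e^{\rho\gamma/(2\Delta)}\ge\theta^{-2}.\qquad∎$$

The rest of the network may resonate with these vectors. We handle this by averaging over a Cauchy variable, as in Lloyd's model of disorder [14]. For $S\subseteq V$ with complement $S^c$, denote the Schur complement onto $S$ by
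$$H[S]=H_{SS}-H_{SS^c}(H_{S^cS^c})^{-1}H_{S^cS}.$$

**Lemma IV.5.** *Let $H$ be real symmetric, let $P$ be diagonal and positive definite, and put $H_s=H-sP$. Let $\Phi\in\mathbb R^{n\times|S|}$ satisfy $\Phi_S=I$, and put $\kappa=\|P^{1/2}\Phi\|+\|P^{-1/2}H\Phi\|$. If $s$ is a standard Cauchy variable and $a>0$, then*
$$\mathbb E\log\det(I+a^2H_s[S]^2)\le2|S|\log(1+2a\kappa^2).$$

**Proof.** Let $\Pi$ be the coordinate projection onto $S$. Then
$$\det(H_s[S]-\mathrm ia^{-1}I)=\frac{\det(H_s-\mathrm ia^{-1}\Pi)}{\det(H_s)_{S^cS^c}}.$$
For $\operatorname{Im}s>0$, both matrices on the right have negative definite imaginary part. Neither polynomial in $s$ thus has a zero in the open upper half-plane. Since $\mathbb E\log|s-\zeta|=\log|\mathrm i-\zeta|$ whenever $\operatorname{Im}\zeta\le0$, the expectation in the lemma equals
$$2\log|\det(aH_{\mathrm i}[S]-\mathrm iI)|\le2|S|\log(1+a\|H_{\mathrm i}[S]\|).$$
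With $F=H_{\mathrm i}\Phi$, direct expansion gives
$$H_{\mathrm i}[S]=\Phi^\top F-F_{S^c}^\top\big((H_{\mathrm i})_{S^cS^c}\big)^{-1}F_{S^c}.$$
Here $\|P^{-1/2}F\|\le\kappa$. Every principal submatrix of $P^{-1/2}H_{\mathrm i}P^{-1/2}$ is a real symmetric matrix minus $\mathrm iI$, so its inverse has norm at most one. Hence $\|H_{\mathrm i}[S]\|\le2\kappa^2$. ∎

We now combine these lemmas to find separators. The last step is a quantitative form of the classical relation between generic minors and disjoint paths [20].

**Lemma IV.6.** *For $\Delta\ge3$ and $0<\varepsilon\le1$ there is an integer $K_0\geq 2$, with $\log K_0=O(\Delta\varepsilon^{-1}\log^2(\Delta/\varepsilon))$, that has the following property. Let $G$ have degrees at most $\Delta$, let $X\in\mathcal S(G)$ with $|X|_\infty\le1$, and let $U\in\mathbb R^{n\times m}$. Assume that*
$$\text{no }X'\in\mathcal B(X,\varepsilon)\text{ has an uncontrollable eigenvalue }\lambda\ge\min_iX_{ii}-\varepsilon.\tag{6}$$
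*Then every $S\subseteq V$ with $|S|\ge K_0m$ contains two disjoint sets of size at least $|S|/K_0$, and a set of at most $K_0m$ vertices that meets every path between them in $G[S]$.*

**Proof.** Put $\gamma=\varepsilon/4$ and $\theta=\gamma/(64\Delta\sqrt\Lambda)$. Take $\rho$ from Lemma IV.4, and set
$$\beta=\Delta^{2\rho+3},\qquad\nu=\gamma\theta^2/\beta .$$
Every ball of radius $2\rho+2$ has at most $\beta$ vertices. The numbers $e^\Delta$, $1/\gamma$, $1/\theta$ and $1/\nu$ are all at most $\beta^{O(1)}$. We take $K_0=\beta^C$ for a sufficiently large absolute integer $C$, which gives the stated bound on $\log K_0$.

*Step 1: trapped vectors.* Greedily choose at least $|S|/\beta$ vertices of $S$ at mutual distance at least $2\rho+3$. For each of them, take $E_v,\lambda_v,\phi_v$ from Lemma IV.4. The numbers $\lambda_v$ lie in an interval of length at most $3\Delta/\gamma$. By the pigeonhole principle, there is a set $S_1$ of
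$$\tau\ge\frac{\gamma\nu}{4\Delta\beta}|S|\geq 2m$$
chosen vertices whose $\lambda_v$ differ by at most $\nu$. Let $\lambda$ be the least of these numbers. Then $\lambda\ge\min_iX_{ii}-\varepsilon$.

For $v\in S_1$, choose $t_v$ with $(\phi_v)_{t_v}=1$, changing the sign of $\phi_v$ if necessary. Put
$$T=\{t_v:v\in S_1\},\qquad Q=S\cup\bigcup_{v\in S_1}N_\rho(v).$$
Then $|Q|\le\beta^{O(1)}\tau$. Let $P$ be diagonal, with entries $\nu$ on the balls $N_{\rho-1}(v)$, $v\in S_1$, and $\gamma$ elsewhere.

Introduce three independent random objects:

- a matrix $E'\in\mathcal S(G)$ with independent entries uniform on $[0,\nu]$ at the vertices and edges of $G[Q]$, and zeros elsewhere;
- a standard Cauchy variable $s$;
- a diagonal matrix $D$ on $T$ as in Lemma IV.3, extended by zeros.

Define
$$H=X+\sum_{v\in S_1}E_v+E'-\lambda I,\qquad H_s=H-sP,\qquad\widehat H=H_s+\tfrac\gamma4D .$$
The Schur complements below exist almost surely.

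*Step 2: reduction to $T$.* Let $\Phi$ have the columns $\phi_v$, $v\in S_1$, so that $\Phi_T=I$. The columns of $\Phi$ have disjoint supports, and so do those of $H\Phi$. We have
$$H\phi_v=(X+E_v-\lambda_vI)\phi_v+(E'+(\lambda_v-\lambda)I)\phi_v .$$
Lemma IV.4 therefore gives
$$\|P^{1/2}\phi_v\|^2\le\nu\beta+\gamma\theta^2,\qquad\|P^{-1/2}H\phi_v\|\le\frac{\Delta\theta}{\sqrt\gamma}+(\Delta+2)\sqrt{\nu\beta}.$$
Hence $\kappa\le4\Delta\theta/\sqrt\gamma$. Put $M=(4/\gamma)H_s[T]$. Lemma IV.5 with $a=4\Lambda/\gamma$ yields
$$\mathbb E\log\det(I+\Lambda^2M^2)\le4a\kappa^2\tau\le\tau/16 .$$

Apply Lemma IV.5 also to $Q$, with $a=1$ and with the unit vectors indexed by $Q$ as the columns of $\Phi$. In this case $\kappa\le\beta^{O(1)}$. Both logarithms are nonnegative, so Markov's inequality applies. With probability at least $\frac12-\frac1{16}-\frac1{16}=\frac38$, we have
$$|s|\le1,\qquad\det(I+\Lambda^2M^2)\le e^\tau,\qquad\det(I+H_s[Q]^2)\le\beta^{O(|Q|)}.\tag{7}$$

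Suppose that (7) holds. Extend each $z_T\in\mathbb R^T$ to the unique $z$ with $(H_sz)_{T^c}=0$, and define $W$ by $W^\top z_T=U^\top z$. Let $D'$ be diagonal with $|D'|_\infty\le4$ and $(M+D')z_T=0$. Then $X'z=\lambda z$ for
$$X'=H_s+\tfrac\gamma4D'+\lambda I\in\mathcal B(X,\varepsilon).$$
Thus (6) implies assumption 2 of Lemma IV.3. With probability at least $\frac38\cdot\frac34>\frac14$, both (7) and the conclusion of that lemma hold.

*Step 3: disjoint paths.* Put $\widehat M=\widehat H[Q]$. For fixed $s$ and $D$, this matrix is $E'_{QQ}$ plus a constant matrix. Let $A',B'\subseteq Q$ be disjoint sets of size $q$ that are joined by $q$ vertex-disjoint paths in $G[Q]$. The minor
$$\det\widehat M_{Q\setminus A',\,Q\setminus B'}\tag{8}$$
is a polynomial in at most $(\Delta+1)|Q|$ entries of $E'$. It has degree at most two in each, and total degree at most $|Q|-q$.

Consider the product of the entries of $E'$ on the path edges and at the vertices off the paths. This monomial has degree $|Q|-q$. It arises from exactly one term of the determinant: the first vertex of each path indexes no row, so the row of each later vertex must be matched to the column of its predecessor. Its coefficient is thus $\pm1$.

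By Lemma IV.1 and a union bound over at most $3^{|Q|}$ pairs $(A',B')$, all minors (8) have modulus at least $\beta^{-O(|Q|)}$ with probability at least $9/10$. Fix an outcome for which this holds together with the event of Step 2.

Let $A,B\subseteq T$ be the sets from Lemma IV.3. Let $q$ be the largest number of vertex-disjoint paths from $A$ to $B$ in $G[Q]$, and let $A',B'$ be the sets of ends of such paths. Since $\|\widehat M-H_s[Q]\|\le1$, comparison of singular values and (7) give $|\det\widehat M|\le\beta^{O(|Q|)}$. Moreover,
$$(\widehat M^{-1})_{TT}=(\widehat H^{-1})_{TT}=\tfrac4\gamma(M+D)^{-1}.$$
Jacobi's identity for complementary minors, together with (1), now yields
$$\beta^{-O(|Q|)}\le|\det(\widehat M^{-1})_{B'A'}|\le(4/\gamma)^q\exp(C_1\tau-q\tau/m).$$
As $q\le\tau\le|Q|\le\beta^{O(1)}\tau$, it follows that $q\le\beta^{O(1)}m$.

By Menger's theorem, a set $\Sigma_0$ of $q$ vertices meets all paths from $A$ to $B$ in $G[Q]$. Let $\Sigma$ consist of $\Sigma_0\cap S$ and of all $v\in S_1$ for which $N_\rho(v)$ meets $\Sigma_0$. Then $|\Sigma|\le2q$.

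The sets $\{v:t_v\in A\}$ and $\{v:t_v\in B\}$ have size at least $\tau/4$. A path between them in $G[S]-\Sigma$ would extend, through the balls at its ends, to a walk from $A$ to $B$ in $G[Q]-\Sigma_0$. Hence $\Sigma$ meets every path between them in $G[S]$. ∎

The main result now follows.

**Theorem IV.7.** *For all $\Delta\ge3$ and $0<\varepsilon\le1$ there is a constant $K=K(\Delta,\varepsilon)$ with the following property. Let $G$ be an undirected graph with degrees at most $\Delta$, and let $X\in\mathcal S(G)$ with $|X|_\infty\le1$. If $U\in\mathbb R^{n\times m}$ controls $\mathcal B(X,\varepsilon)$, or merely satisfies (6), then*
$$\operatorname{tw}(G)\le Km .$$
*One can take $\log K=O(\Delta\varepsilon^{-1}\log^2(\Delta/\varepsilon))$.*

**Proof.** We show that every induced subgraph has a balanced separator of size at most $K_0^2m$. Let it have $N$ vertices. If $N<2K_0m$, take all of them.

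Otherwise, as long as a component $S$ with more than $N/2$ vertices remains, delete the separating set given by Lemma IV.6 for $S$. Each resulting component of $G[S]$ misses one of the two separated sets, so it has at most $(1-1/K_0)|S|$ vertices. After at most $K_0$ rounds, all components have at most $N/2$ vertices. They can then be grouped into two parts of size at most $2N/3$.

By (F3), the theorem holds with $K=15K_0^2$. ∎

**Remark IV.8.** The constant must tend to infinity as $\varepsilon\to0$, by the observation on generic weights in Section II. Note also that if $X_{ii}\ge\varepsilon$ for all $i$, then (6) already follows from continuous-time stabilizability of all pairs $(X',U)$ with $X'\in\mathcal B(X,\varepsilon)$.

Combining the theorem with (F1) places the number of leaders between two graph parameters.

**Corollary IV.9.** *Let $G$, $X$ and $\varepsilon$ be as in Theorem IV.7, and let all edge weights of $X$ exceed $\varepsilon$ in modulus. Then*
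$$\operatorname{tw}(G)/K\le\ell_{\min}(X,\varepsilon)\le Z(G).$$

### A. Optimality of treewidth

In view of (F2), one might hope to replace treewidth by pathwidth, or by $Z(G)$ itself. The following construction rules this out.

**Theorem IV.10.** *Let $\varepsilon_0=\frac12\cdot20^{-6}$. Every graph $G$ is a minor of a graph $G'$ with degrees at most three that carries a matrix $X\in\mathcal Q_s(G')$ such that $|X|_\infty\le1$, all edge weights equal $2\varepsilon_0$, and*
$$\ell_{\min}(X,\varepsilon_0)\le2\operatorname{tw}(G)+2 .$$
*There are also such networks with $\ell_{\min}(X,\varepsilon_0)\le2$ and arbitrarily large pathwidth and zero forcing number.*

**Proof.** *The graphs $F_h$.* Let $\pi$ be the permutation of $\{0,1,2\}$ that exchanges $1$ and $2$. For $\sigma\in\{0,1,2\}^h$ put
$$x_1(\sigma)=\sum_{j=0}^{h-1}\sigma_j5^j,\qquad x_2(\sigma)=\sum_{j=0}^{h-1}\pi(\sigma_j)5^j .$$
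If $j$ is the highest position at which two words differ, their values under either map differ by an amount between $\frac12\cdot5^j$ and $\frac52\cdot5^j$. The correspondence $x_1(\sigma)\leftrightarrow x_2(\sigma)$ is therefore 5-Lipschitz in both directions.

Let $F_h$ consist of two paths indexed by $0,\dots,N$, where $N=(5^h-1)/2$. For each $\sigma$, join position $x_1(\sigma)$ on the first path to position $x_2(\sigma)$ on the second.

Fixing the highest digit gives three disjoint copies of the connected graph $F_{h-1}$. Any two of them are joined by a path avoiding the third. We use the three-branch argument familiar from graph searching [19]. In a path decomposition of $F_h$ of width $\operatorname{pw}(F_{h-1})$, each copy would fill an entire bag. The middle one of these bags would separate the other two copies, which is impossible. Hence $\operatorname{pw}(F_h)\ge h$.

*The graph $G'$.* Put $k=\operatorname{tw}(G)+1$. Then $G$ is a minor of the Cartesian product $T_0\,\square\,K_k$ of some tree with the complete graph on $k$ vertices [9]. Indeed, color $V(G)$ with $k$ colors that are distinct within each bag of an optimal tree decomposition, and represent each vertex by its subtree in the layer of its color. By (F4), $G$ is a minor of $F_h\,\square\,K_k$ for some $h$.

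Let $l=\binom k2+1$. The graph $G'$ consists of $2k$ paths, indexed by $c\in\{1,2\}$ and $a\in\{1,\dots,k\}$, with vertices $(c,a,x)$ for $0\le x<l(N+1)$. Add the following cross edges:

- from $(1,a,lx_1(\sigma))$ to $(2,a,lx_2(\sigma))$, for all $a$ and $\sigma$;
- from $(c,a,ly+j)$ to $(c,a',ly+j)$, for all $c$, $0\le y\le N$ and $1\le j<l$, where $\{a,a'\}$ is the $j$-th pair of colors.

The cross edges form a matching, so all degrees are at most three. Contracting each path in consecutive blocks of $l$ vertices gives $F_h\,\square\,K_k$.

For $c\in\{1,2\}$, define a height function $\eta_c$. Put $\eta_c(c,a,x)=x$. On the other class $c'$, interpolate the map $lx_{c'}(\sigma)\mapsto lx_c(\sigma)$ linearly in $x$, and extend it by a constant beyond its last point. Then $\eta_c$ changes by at most $5$ along every edge, and does not change along cross edges.

*Controllability.* Let $20^6X$ be the adjacency matrix of $G'$, with diagonal entries $0$ on class 1 and $20^6$ on class 2. Take the $2k$ vertices $(c,a,0)$ as leaders. Suppose that $X'\in\mathcal B(20^6X,\frac12)$ has an eigenvector $z$ that vanishes on the leaders, with eigenvalue $\lambda$.

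By Gershgorin's theorem, $\lambda$ is within $5$ of the nominal diagonal value of one class $c$. Let $u$ maximize $20^{-\eta_c(u)}|z_u|$, so that $z_u\neq0$. If $u$ lies in the other class, the eigenvalue equation at $u$ gives
$$(20^6-5.5)|z_u|\le4.5\cdot20^5|z_u|,$$
which is false. Hence $u=(c,a,x)$ with $x\ge1$.

The vertex $w=(c,a,x-1)$ and its neighbors other than $u$ have height at most $x-1$. At these vertices, $z$ is at most $|z_u|/20$ in modulus. The equation at $w$ gives
$$\tfrac12|z_u|\le(5.5+3)|z_u|/20,$$
which is also false. The leaders therefore control $\mathcal B(X,\varepsilon_0)$.

For the last statement take $k=1$ and $h$ large, so that $G'=F_h$, and use (F2). ∎

**Corollary IV.11.** *Let $0<\varepsilon\le\varepsilon_0$. Let $f$ be a minor-monotone parameter such that $f(G)\le\ell_{\min}(X,\varepsilon)$ for all $G$ with degrees at most three and all $X\in\mathcal Q_s(G)$ with $|X|_\infty\le1$. Then $f(G)\le2\operatorname{tw}(G)+2$ for every graph $G$.*

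By Theorem IV.7, the parameter $f=\operatorname{tw}/K(3,\varepsilon)$ has the assumed property. Treewidth is thus the largest such parameter up to a constant factor.

### B. Special cases

Whenever $Z(G)$ and $\operatorname{tw}(G)$ have the same order, Corollary IV.9 determines the order of $\ell_{\min}(X,\varepsilon)$ for all nominal weights at once. Call $G$ an *$h$-expander* if every set $S$ of at most $n/2$ vertices has at least $h|S|$ neighbors outside $S$.

**Proposition IV.12.** *Fix $0<\varepsilon<1$. Let $X\in\mathcal Q_s(G)$ satisfy $|X|_\infty\le1$, with all edge weights exceeding $\varepsilon$ in modulus.*

1. *If $G$ is the $d$-dimensional grid with side $N$, then $cN^{d-1}\le\ell_{\min}(X,\varepsilon)\le Z(G)\le N^{d-1}$, where $c=c(d,\varepsilon)>0$.*
2. *If $G$ is an $h$-expander with $h>0$ and degrees at most $\Delta$, then $cn\le\ell_{\min}(X,\varepsilon)\le Z(G)\le n$, where $c=c(\Delta,h,\varepsilon)>0$.*

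**Proof.** A face of the grid is a zero forcing set. Balanced separators have size at least a constant times $N^{d-1}$ in the grid, by its isoperimetric inequality [7]. In an expander they have size at least a constant times $n$, by definition. Apply (F3), Corollary IV.9 and $\ell_{\min}\ge1$. ∎

Random regular graphs of fixed degree at least three are expanders with high probability [12], so statement 2 covers them.

Finally, consider the consensus networks [11]
$$\dot x_i=\sum_{j\sim i}w_{ij}(x_j-x_i)+(Uu)_i.\tag{9}$$
Here the diagonal is determined by the gains. The lower bound persists if each agent has its own gains, so that $w_{ij}$ and $w_{ji}$ may differ.

**Proposition IV.13.** *Let $\Delta\ge3$ and $0<\varepsilon<1$, and let all degrees of $G$ lie between $1$ and $\Delta$. Suppose that a leader set $V_L$ renders (9) controllable for all, not necessarily symmetric, gains $w_{ij}\in[1-\varepsilon,1+\varepsilon]$. Then*
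$$\operatorname{tw}(G)\le K\big(\Delta,\varepsilon/(20\Delta^2)\big)\,|V_L| .$$

**Proof.** Suppose not. Let $L$ be the Laplacian of $G$, and put $\delta=\varepsilon/(20\Delta)$. By Theorem IV.7, condition (6) fails for $L/\Delta$ with tolerance $\delta/\Delta$. Some matrix in $\mathcal B(L,\delta)$ thus has an eigenvalue $\lambda\ge1-\delta$ with an eigenvector $z$ that vanishes on $V_L$.

Write this matrix as $L'+D$. Here $L'$ is a Laplacian with symmetric weights $w'_{ij}$ within $\delta$ of one, and $D$ is diagonal with $|d_i|\le(\Delta+1)\delta\le\varepsilon/15$. Put $\Theta=\lambda(\lambda I-D)^{-1}$. Then $\Theta L'$ is the Laplacian with gains $\Theta_{ii}w'_{ij}\in[1-\varepsilon,1+\varepsilon]$.

The nonzero vector $y=\Theta^{-1}z$ vanishes on $V_L$ and satisfies $y^\top\Theta L'=z^\top L'=\lambda y^\top$. Hence (9) is uncontrollable for these gains, a contradiction. ∎

## V. Conclusion

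For undirected networks of bounded degree with bounded symmetric nominal weights, any fixed tolerance on the edge weights and diagonal entries forces the number of inputs to be at least proportional to the treewidth. On grids and expanders, the order predicted by zero forcing is therefore not an artifact of unbounded uncertainty. On other graphs approximate knowledge can help greatly: two leaders may suffice although the zero forcing number is arbitrarily large. For small tolerances, treewidth is the best minor-monotone lower bound up to a constant factor.

Several questions are not answered here. Our constant is exponential in $1/\varepsilon$, up to logarithmic factors in the exponent, and we do not know its true order. The proof also does not cover nonsymmetric nominal matrices, uncertainty confined to the diagonal, or consensus networks whose gains are required to remain symmetric. For directed graphs, directed treewidth [4] is a natural candidate for the corresponding bound.
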